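\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\title{Analyzing Iterative Trimmed Loss Minimization\\ via a Convex Majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative trimmed loss minimization (ITLM) repeatedly refits a model to the samples that it currently fits best. Shen and Sanghavi stated a per-round error bound for ITLM in linear regression, with one clause for arbitrary corruptions and a faster one for random corruptions. We give a short analysis of both. The first clause is proved as stated, essentially from the triangle and Cauchy--Schwarz inequalities. The second is false as stated, even for Gaussian data, because it omits a noise term and a dimension term. We prove it with these terms restored, uniformly over all iterates, from one exponential moment bound. The proof rests on one observation: the influence of a bad sample is a discontinuous function of the iterate, but it lies below a convex function that is usually zero. The same argument covers mixed regression and non-linear links.
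\end{abstract}

\section{Introduction}

When some training labels are wrong, a natural remedy is to discard the samples with the largest losses, refit, and repeat. Shen and Sanghavi \cite{SS19a} analyze this procedure in linear regression with $n$ samples in $\R^d$ and noise level $\sigma$. A fraction $\alpha^\star$ of the samples is clean, and a fraction $\alpha<\alpha^\star$ is kept in each round. Write
\[
\Delta_t=\|\theta_t-\theta^\star\|,\qquad
\rho_t=\sqrt{\Delta_t^2+\sigma^2},\qquad
\xi=\Big(\log n\sum_i\|x_i\|^2\Big)^{1/2}.
\]
Their main theorem \cite[Theorem 7]{SS19a} asserts that, for regular features and $\alpha^\star$ above a threshold $c_{\mathtt{th}}$, with high probability
\begin{equation}\label{eq:source}
\Delta_{t+1}\le\kappa_t\Delta_t+c_1\sqrt{\kappa_t}\,\sigma+\frac{c_2\xi}{n}\sigma,
\qquad
\kappa_t\le
\begin{cases}
\frac12&\text{(arbitrary corruptions)},\\[2pt]
c\{\rho_t\vee\frac{\log n}{n}\}&\text{(random corruptions)}.
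\end{cases}
\end{equation}

Their argument matches kept bad samples to rejected clean ones with a permutation matrix and a sign matrix, and then bounds the singular values of the resulting product. For random corruptions it has four further steps: concentration of Gaussian order statistics, a Chernoff bound on the number of kept bad samples, a passage from that number to an eigenvalue, and an $\epsilon$-net over the iterate. The last two are not carried out in detail. The net step is delicate because the kept set jumps as the iterate moves.

Our {\bf key observation} is that the bad samples need not be counted. For $z\in\R$ and $w\ge0$,
\begin{equation}\label{eq:hinge}
|z|\,\mathbf 1\{|z|\le w\}\le(2w-|z|)_+ .
\end{equation}
The right side is convex and nondecreasing in $w$, and it vanishes unless $|z|<2w$. We use it to bound the total influence of the bad samples by a convex function of the iterate. Such a function only has to be checked at the vertices of a polytope, so Markov's inequality and a union bound replace all four steps. The matching is also unnecessary: it suffices to compare each residual with one number, the largest kept residual.

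{\bf Our contributions} are as follows.\\
{\bf (a)} In {\bf Section \ref{sec:theory}} we prove the arbitrary clause of \eqref{eq:source} as stated, under an explicit threshold that is milder than the one the original proof needs.\\
{\bf (b)} In the same section we prove the random clause with two corrections. The term $\xi\sigma$ is replaced by the noise sum that it was meant to bound, and $\log n$ is replaced by $d+\log n$. We also make explicit the distributional hypotheses that this clause requires.\\
{\bf (c)} In {\bf Section \ref{sec:examples}} we show that the random clause is false if either correction is omitted.

\paragraph{Notations} $\|\cdot\|$ is the Euclidean norm, $\wedge$ and $\vee$ denote minimum and maximum, and $a_+=a\vee0$. We write \emph{w.h.p.} for probability at least $1-n^{-A}$, where $A$ is any fixed number. Constants $c,c_1,c_2$ may change from line to line. They may depend on $A,\alpha,\alpha^\star$ and on the constants $c_\pm,K$ below, but on nothing else.

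\section{Related Work}

\paragraph{Robust regression}
Least trimmed squares is due to Rousseeuw \cite{Rou84}, and a round of ITLM is the concentration step of \cite{RVD06}. Bhatia, Jain and Kar \cite{BJK15} proved linear convergence under eigenvalue conditions on subsets, by solving a quadratic inequality for the corruption left in the kept set. The idea of charging kept bad samples to rejected clean ones comes from \cite{BJK15,SS19a}. The coefficient $2\psi^+/\psi^-$ that we obtain appears in \cite{SS19b} for noiseless data, and in \cite{YL20}, which uses the permutation and sign matrices. Lemma \ref{lem:round} is a shorter form of this argument. Awasthi et al.\ \cite{ADKS22} obtain a nearly optimal final error for a variant of the algorithm by studying its approximate stationary points.

\paragraph{Mixed linear regression}
The closest work on the faster rate is \cite{SS19b}, which treats noiseless mixtures and again counts wrongly kept samples through order statistics. Ghosh and Ramchandran \cite{GR20} prove super-linear rates for the related alternating minimization algorithm, using fresh samples in each round. Lemma \ref{lem:random}, the main new step here, needs neither a count nor fresh samples.

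\paragraph{Selection bias}
It is classical that least squares after trimming retains a first-order dependence on the preliminary estimate \cite{HP92,JN13}. Our first counterexample is an instance of this effect.

\paragraph{Tools}
Bounding a residual quantile by the norm of the clean residuals is familiar from quantile Kaczmarz methods \cite{HNRS22}. Replacing an indicator by a hinge is standard in classification \cite{BJM06}. The polytope comes from the usual volume bound for nets \cite{Ver18}.

\section{Setup and Iterative Trimmed Loss Minimization}

We write $x_i\in\R^d$ for the feature vector called $\phi(x_i)$ in \cite{SS19a}. For a fixed set $S^\star$ of $\alpha^\star n$ clean samples,
\[
y_i=x_i^\top\theta^\star+e_i\quad(i\in S^\star),\qquad\qquad y_i=r_i+e_i\quad(i\notin S^\star).
\]
The $e_i$ are independent of each other and of the features, and $\E\exp(\lambda e_i)\le\exp(\lambda^2\sigma^2/2)$ for all $\lambda$. Fix $0<\alpha<\alpha^\star$ and put $h=\lfloor\alpha n\rfloor$. As in the linear analysis of \cite{SS19a}, each refit is exact.

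\begin{algorithm}[ht]
\caption{ITLM with squared loss}
\begin{algorithmic}[1]
\STATE Start from any $\theta_0$, for instance the least squares fit to all samples
\FOR{$t=0,1,\dots$}
\STATE $S_t\leftarrow$ the $h$ indices with smallest $|y_i-x_i^\top\theta_t|$, with ties broken arbitrarily
\STATE $\theta_{t+1}\leftarrow\arg\min_\theta\sum_{i\in S_t}(y_i-x_i^\top\theta)^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees for Linear Models}\label{sec:theory}

\begin{definition}[\cite{BJK15,SS19a}]
Let $\psi^-(k)$ and $\psi^+(k)$ be the minimum and maximum of $\sum_{i\in I}(x_i^\top v)^2$ over sets $I$ of size $k$ and unit vectors $v$. The features are \emph{regular} if $\psi^-(h)\ge c_-n$ and $\psi^+(n)\le c_+n$ for positive constants $c_\pm$.
\end{definition}

We assume regularity throughout. For random features, our conclusions are asserted on the event that it holds. The condition $n=\Omega(d\log d)$ of \cite{SS19a} is not otherwise needed.

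Let $z_i=y_i-x_i^\top\theta^\star$, so that $z_i=e_i$ for clean samples. Let $B_t=S_t\setminus S^\star$ be the set of kept bad samples, and put
\[
\tau_t=\max_{i\in S_t}|y_i-x_i^\top\theta_t|,\qquad
\beta_t=\max_{\|v\|\le1}\sum_{i\in B_t}|z_i|\,|x_i^\top v|,\qquad
\zeta_t=\Big\|\sum_{i\in S_t\cap S^\star}e_ix_i\Big\|.
\]
These are the trimming level, the influence of the kept bad samples, and the influence of the noise in the kept clean samples. The first lemma is deterministic.

\begin{lemma}[{\bf one round}]\label{lem:round}
Let $k=|B_t|$. For every integer $0\le m\le|S^\star\setminus S_t|$,
\begin{align}
\sqrt m\,\tau_t&\le\sqrt{\psi^+(m)}\,\Delta_t+\|e\|,\label{eq:tau}\\
\beta_t&\le2\psi^+(k)\Delta_t+\sqrt{\psi^+(k)}\,\|e\|,\label{eq:beta}\\
\psi^-(h)\Delta_{t+1}&\le\beta_t+\zeta_t.\label{eq:normal}
\end{align}
\end{lemma}

For random corruptions, the proof in \cite{SS19a} treats all residuals as Gaussian (see Theorem 11 there). We need less.

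\begin{assumption}[Random outputs]\label{ass:random}
The pairs $(x_i,y_i)$, $i\notin S^\star$, are independent. For each of them, $\E\exp((x_i^\top v)^2/K^2)\le2$ for all unit $v$, and $y_i$ has a conditional density given $x_i$ that is at most $L$.
\end{assumption}

Bounded deterministic features are allowed. The density condition holds whenever $r_i$ is independent of $(x_i,e_i)$ and has density at most $L$. For $r_i\sim\N(0,1)$ one may take $L=1$. Section \ref{sec:examples} shows that neither the tail condition nor the density condition can be dropped.

\begin{lemma}[{\bf random outputs}]\label{lem:random}
Under Assumption \ref{ass:random}, w.h.p., simultaneously for all $\theta_t\in\R^d$,
\[
\beta_t\le c\rho_t\,(Ln\rho_t+d+\log n).
\]
\end{lemma}

The threshold $c_{\mathtt{th}}$ is left unspecified in \cite{SS19a}. Its role there is to make the coefficient $2\sqrt2\,\psi^+(|B_t|)/\psi^-(h)$ at most $1/2$, whichever bad samples are kept. We use the weaker requirement
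\begin{equation}\label{eq:threshold}
4\,\psi^+\big((1-\alpha^\star)n\big)\le\psi^-(h).
\end{equation}
For Gaussian features it holds once $\alpha^\star$ exceeds a constant $c_{\mathtt{th}}<1$ (Lemma \ref{lem:gauss}).

\begin{theorem}[{\bf arbitrary/random corruptions}]\label{thm:main}
W.h.p., simultaneously for all $\theta_t\in\R^d$, we have $\zeta_t\le cn\sigma$ and
\begin{equation}\label{eq:main}
\Delta_{t+1}\le\kappa_t\Delta_t+c_1\sqrt{\kappa_t}\,\sigma+\frac{c_2\zeta_t}{n},
\end{equation}
where $\kappa_t$ may be chosen as follows.
\begin{enumerate}
\item[(a)] For arbitrary $r$, which may depend on the features and the noise, $\kappa_t=2\psi^+(|B_t|)/\psi^-(h)$. Under \eqref{eq:threshold} this gives $\Delta_{t+1}\le\frac12\Delta_t+c\sigma$, so \eqref{eq:source} holds with $\kappa_t=\frac12$.
\item[(b)] Under Assumption \ref{ass:random}, $\kappa_t\le c\{L\rho_t\vee\frac{d+\log n}{n}\}$. Condition \eqref{eq:threshold} is not needed for this.
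\end{enumerate}
\end{theorem}

Appendix \ref{app:main} contains the whole proof, including both lemmas.

\paragraph{Remarks}
{\bf (1)} One event serves all rounds. Under \eqref{eq:threshold} we therefore have $\Delta_t\le2^{-t}\Delta_0+c\sigma$ for all $t$. In case (b) without noise, convergence is locally quadratic until $L\Delta_t$ reaches $(d+\log n)/n$.\\
{\bf (2)} The term in $\xi$ is valid if $\kappa_t$ accounts for all rejected samples. Write the sum in $\zeta_t$ as a sum over $S^\star$ minus a sum over $S^\star\setminus S_t$. The first has norm at most $c\xi\sigma$ w.h.p., by the sub-Gaussian tail bound in each of its $d\le n$ coordinates. The second has norm at most $\sqrt{\psi^+(n-h)}\,\|e\|$. Since $|B_t|\le n-h$, the recursion in \eqref{eq:source} holds with $\kappa_t=2\psi^+(n-h)/\psi^-(h)$.\\
{\bf (3)} For constant $L$, part (b) gives the random clause of \eqref{eq:source} verbatim whenever $\sigma=O(\rho_t^2)$ and $d=O(n\rho_t\vee\log n)$. If the constants in that clause were allowed to depend on $\sigma>0$, it would follow at once from (a) with $c=1/(2\sigma)$. As in \cite{SS19a}, we do not allow this.

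\medskip
We next treat mixtures. Let the $x_i$ be i.i.d.\ $\N(0,I_d)$, and let the samples be partitioned into fixed sets $S_{(l)}$ on which $y_i=x_i^\top\theta^\star_{(l)}+e_i$, for distinct vectors $\theta^\star_{(l)}$. The following is \cite[Theorem 8]{SS19a} with the same two corrections.

\begin{theorem}[{\bf mixed regression}]\label{thm:mixed}
Fix a component $j$, put $S^\star=S_{(j)}$ and $\theta^\star=\theta^\star_{(j)}$, and let $\alpha<\alpha^\star$. If $n\ge c(d+\log n)$, then w.h.p.\ \eqref{eq:main} holds for all $\theta_t$ with
\[
\kappa_t\le c\Big\{\frac{\rho_t}{D_t}\vee\frac{d+\log n}{n}\Big\},\qquad
D_t=\min_{l\ne j}\sqrt{\|\theta_t-\theta^\star_{(l)}\|^2+\sigma^2}.
\]
\end{theorem}

The proof is in Appendix \ref{app:ext}, which also treats non-linear links.

\section{Examples}\label{sec:examples}

Both corrections are needed already for Gaussian data, however close $\alpha^\star$ is to $1$.

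\begin{proposition}\label{prop:examples}
Fix $0<\alpha<\alpha^\star<1$. Let $x_i\sim\N(0,I_d)$, $r_i\sim\N(0,1)$ and $e_i\sim\N(0,\sigma^2)$, all independent.
\begin{enumerate}
\item[(a)] Let $d=1$ and $\theta^\star=\sigma/(1-\alpha^\star)$, and let $\theta_0$ be the least squares fit to all samples. With limits in $n$ taken in probability, $\Delta_0\to\sigma$ and $\lim_{\sigma\to0}\lim_{n\to\infty}\Delta_1/\sigma>0$.
\item[(b)] Let $\sigma=0$, $\theta^\star=0$ and $d=\lfloor\sqrt n\rfloor$. With probability tending to $1$, some $\theta_0$ with $0<\Delta_0\le\frac{\log n}{n}$ has $\Delta_1/\Delta_0\ge d/(cn)$, and the fixed start $\theta_0=(\frac{\log n}{n},0,\dots,0)$ has $\Delta_1/\Delta_0\ge\sqrt d/(cn)$.
\end{enumerate}
\end{proposition}

\paragraph{The noise term}
In (a), the random clause of \eqref{eq:source} would give $\lim_n\Delta_1=O(\sigma^{3/2})$, a contradiction. The faulty step is in the proof of \cite[Lemma 5]{SS19a}, which bounds $\zeta_t$ by $\|\sum_{i=1}^ne_ix_i\|$. Deleting terms can increase the norm of a sum, and here the deleted terms depend on the noise.

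\paragraph{The dimension term}
In (b) we have $\zeta_0=0$, and \eqref{eq:source} would give $\Delta_1/\Delta_0\le c\log n/n$. Both starts contradict this, and the first shows that $d/n$ is the right order for a uniform bound. The original proof treats $\psi^+(k)$ as $O(k)$, although $\psi^+(1)$ is already of order $d$.

\paragraph{The hypotheses}
Regular features and sub-Gaussian outputs alone do not make $\kappa_t$ small. Take $d=1$, $\sigma=0$ and $\theta^\star=0$. If all $x_i=1$ and all $r_i=\theta_0$, then $\Delta_1\ge(1-\alpha^\star)\Delta_0$, however small $\theta_0$ is. Next let $r_i\sim\N(0,1)$, change one bad feature to $x_1=\sqrt{\epsilon n}$ for a small constant $\epsilon$, and start at $\theta_0=r_1/x_1$. This sample is kept, and all kept bad outputs have the sign of $\theta_0$. Hence $\Delta_1\ge\frac{\epsilon}{1+\epsilon}\Delta_0$, although $\Delta_0$ is of order $n^{-1/2}$.

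\section{Discussion}

The analysis uses two facts about a round of ITLM. Rejected clean samples bound the trimming level, and the trimming level bounds the influence of the kept bad samples. Convexity makes the second bound uniform in the iterate at an additive cost of order $d$, which cannot be improved in general. We have bounded $\zeta_t$ only in the worst case. For Gaussian noise, the asymptotic results of \cite{JN13} suggest that it shrinks over successive rounds, but we do not prove this.

\begin{thebibliography}{HNRS22}
\bibitem[ADKS22]{ADKS22} P. Awasthi, A. Das, W. Kong and R. Sen. Trimmed maximum likelihood estimation for robust learning in generalized linear models. \emph{NeurIPS}, 2022. arXiv:2206.04777.
\bibitem[BJK15]{BJK15} K. Bhatia, P. Jain and P. Kar. Robust regression via hard thresholding. \emph{NeurIPS}, 2015. arXiv:1506.02428.
\bibitem[BJM06]{BJM06} P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. \emph{J. Amer. Statist. Assoc.} 101, 2006.
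\bibitem[GR20]{GR20} A. Ghosh and K. Ramchandran. Alternating minimization converges super-linearly for mixed linear regression. \emph{AISTATS}, 2020. arXiv:2004.10914.
\bibitem[HNRS22]{HNRS22} J. Haddock, D. Needell, E. Rebrova and W. Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. \emph{SIAM J. Matrix Anal. Appl.} 43, 2022.
\bibitem[HP92]{HP92} X. He and S. Portnoy. Reweighted LS estimators converge at the same rate as the initial estimator. \emph{Ann. Statist.} 20:2161--2167, 1992.
\bibitem[JN13]{JN13} S. Johansen and B. Nielsen. Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. \emph{Econometrics} 1:53--70, 2013.
\bibitem[Rou84]{Rou84} P. Rousseeuw. Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79, 1984.
\bibitem[RVD06]{RVD06} P. Rousseeuw and K. Van Driessen. Computing LTS regression for large data sets. \emph{Data Min. Knowl. Discov.} 12, 2006.
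\bibitem[SS19a]{SS19a} Y. Shen and S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. \emph{ICML}, 2019. arXiv:1810.11874.
\bibitem[SS19b]{SS19b} Y. Shen and S. Sanghavi. Iterative least trimmed squares for mixed linear regression. \emph{NeurIPS}, 2019. arXiv:1902.03653.
\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[YL20]{YL20} H. Yuan and Y. Liang. Learning entangled single-sample distributions via iterative trimming. \emph{AISTATS}, 2020. arXiv:2004.09563.
\end{thebibliography}

\appendix

\section{Proofs for the Main Theorem}\label{app:main}

For $\sigma>0$, the sub-Gaussian condition gives $\E\exp(e_i^2/(4\sigma^2))\le\sqrt2$. By Markov's inequality, $\|e\|\le c\sigma\sqrt n$ w.h.p., and this is trivial for $\sigma=0$. We include this event in every high-probability statement.

\begin{proof}[Proof of Lemma \ref{lem:round}]
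Put $p=\theta_t-\theta^\star$. The residual of sample $i$ is $z_i-x_i^\top p$. Its absolute value is at most $\tau_t$ if $i$ is kept and at least $\tau_t$ otherwise. Hence
\begin{equation}\label{eq:two}
|z_i|\le\tau_t+|x_i^\top p|\quad(i\in B_t),\qquad\qquad
\tau_t\le|e_i|+|x_i^\top p|\quad(i\in S^\star\setminus S_t).
\end{equation}
Taking Euclidean norms of the second inequality over $m$ indices gives \eqref{eq:tau}. Since $|S^\star|\ge|S_t|$, the choice $m=k$ is allowed. Taking norms of the first inequality then gives
\[
\Big(\sum_{i\in B_t}z_i^2\Big)^{1/2}\le\sqrt k\,\tau_t+\sqrt{\psi^+(k)}\,\Delta_t\le2\sqrt{\psi^+(k)}\,\Delta_t+\|e\|,
\]
and \eqref{eq:beta} follows by Cauchy--Schwarz. Finally, \eqref{eq:normal} follows from the normal equations
$\big(\sum_{i\in S_t}x_ix_i^\top\big)(\theta_{t+1}-\theta^\star)=\sum_{i\in S_t}z_ix_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:random}]
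For $\delta>0$ define
\[
H_\delta(u,v)=\sum_{i\notin S^\star}|x_i^\top v|\,\Big(2+2|x_i^\top u|-\frac{|z_i|}{\delta}\Big)_+ .
\]
We claim that w.h.p.
\begin{equation}\label{eq:claim}
H_\delta(u,v)\le c(Ln\delta+d+\log n)\qquad\text{for all }\delta>0\text{ and }\|u\|,\|v\|\le1.
\end{equation}

\textbf{Step I: the claim implies the lemma.}
Take $\delta=\tau_t\vee\Delta_t$. By \eqref{eq:tau} with $m=|S^\star\setminus S_t|\ge(\alpha^\star-\alpha)n$, we have $\delta\le c\rho_t$. If $\delta=0$, then $\beta_t=0$ by \eqref{eq:two}. Otherwise $u=(\theta_t-\theta^\star)/\delta$ lies in the unit ball, and \eqref{eq:two} gives $|z_i|/\delta\le1+|x_i^\top u|$ on $B_t$. By \eqref{eq:hinge}, $\beta_t\le\delta\max_{\|v\|\le1}H_\delta(u,v)$, and the lemma follows from \eqref{eq:claim}.

\textbf{Step II: reduction to vertices.}
Take a maximal set of unit vectors with pairwise distances greater than $1$. By comparing volumes, it has at most $3^d$ elements. Let $\mathcal P$ be this set scaled by $2$. By maximality, every unit vector has inner product at least $1$ with some point of $\mathcal P$, so the convex hull of $\mathcal P$ contains the unit ball. The function $H_\delta$ is convex in $u$ for fixed $v$, convex in $v$ for fixed $u$, and nondecreasing in $\delta$. It therefore suffices to prove the bound in \eqref{eq:claim} for $u,v\in\mathcal P$ and for $Ln\delta\in\{1,2,\dots\}$.

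\textbf{Step III: one exponential moment.}
Fix such $u,v,\delta$, and let $W_i=2+2|x_i^\top u|+|x_i^\top v|$. This variable is sub-Gaussian, so $\E[W_i\exp(\lambda W_i^2)]\le c$ for some $\lambda>0$ depending only on $K$. Conditioning on $x_i$ and using the density bound,
\begin{equation}\label{eq:moment}
\E\big[\exp(\lambda W_i^2)\,\mathbf 1\{|z_i|\le\delta W_i\}\big]\le2L\delta\,\E\big[W_i\exp(\lambda W_i^2)\big]\le cL\delta .
\end{equation}
The $i$th term of $H_\delta(u,v)$ is at most $W_i^2$, and it is zero unless $|z_i|\le\delta W_i$. By independence,
\[
\E\exp(\lambda H_\delta(u,v))\le(1+cL\delta)^n\le\exp(cN),\qquad N=Ln\delta .
\]
By Markov's inequality, $\lambda H_\delta(u,v)$ exceeds $(c+1)N+d\log9+A\log n$ with probability at most $\exp(-N)\,9^{-d}n^{-A}$. The sum of these probabilities over $u,v\in\mathcal P$ and $N\ge1$ is at most $n^{-A}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
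By Cauchy--Schwarz, $\zeta_t\le\sqrt{\psi^+(n)}\,\|e\|\le cn\sigma$.

(a) Substitute \eqref{eq:beta} into \eqref{eq:normal}. With $\kappa_t=2\psi^+(|B_t|)/\psi^-(h)$ this gives
\[
\Delta_{t+1}\le\kappa_t\Delta_t+\sqrt{\kappa_t}\,\frac{\|e\|}{\sqrt{2\psi^-(h)}}+\frac{\zeta_t}{\psi^-(h)},
\]
and \eqref{eq:main} follows by regularity. Since $|B_t|\le(1-\alpha^\star)n$, condition \eqref{eq:threshold} gives $\kappa_t\le\frac12$.

(b) By \eqref{eq:beta}, $\beta_t\le cn\rho_t$. Together with Lemma \ref{lem:random}, this gives
\begin{equation}\label{eq:kappa}
\frac{\beta_t}{\psi^-(h)}\le\kappa_t\rho_t,\qquad
\kappa_t=c\Big\{1\wedge\Big(L\rho_t\vee\frac{d+\log n}{n}\Big)\Big\}.
\end{equation}
Since $\kappa_t\le c$, we have $\kappa_t\rho_t\le\kappa_t\Delta_t+\sqrt{c\kappa_t}\,\sigma$. Now apply \eqref{eq:normal}.
\end{proof}

\section{Proofs for the Extensions}\label{app:ext}

We first check the standard fact that Gaussian features meet our conditions; compare \cite{BJK15,SS19b}.

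\begin{lemma}\label{lem:gauss}
Let the $x_i$ be i.i.d.\ $\N(0,I_d)$ with $n\ge c(d+\log n)$. Then w.h.p.\ the features are regular, and \eqref{eq:threshold} holds if $\alpha^\star>c_{\mathtt{th}}$, where $c_{\mathtt{th}}<1$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
For $v\in\mathcal P$ and $|I|=k$ we have $\E\exp(\sum_{i\in I}(x_i^\top v)^2/16)\le2^k$. Convexity in $v$, Markov's inequality and a union bound over $v$ and $I$ give, w.h.p.\ for each fixed $k$,
\[
\psi^+(k)\le16\big(k\log(6n/k)+d\log3+A\log n\big).
\]
For the lower bound we use the VC inequality: over a class of VC dimension $V$, w.h.p.\ all empirical frequencies are within $c\sqrt{(V+\log n)/n}$ of their probabilities \cite[Theorems 8.3.23 and 2.9.1]{Ver18}. The slabs $\{x:|x^\top v|\le\alpha/4\}$, $\|v\|=1$, have VC dimension $O(d)$ and probability at most $\alpha/4$. Thus each contains at most $\alpha n/2$ samples. Any $h$ samples then include at least $\alpha n/4$ outside a given slab, so $\psi^-(h)\ge\alpha^3n/64$. Now use the upper bound with $k=n$ and with $k=(1-\alpha^\star)n$.
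\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixed}]
Regularity holds by Lemma \ref{lem:gauss}. Let $s=\min_{l\ne j}\|\theta^\star_{(l)}-\theta^\star\|$. The density condition was used only to bound the left side of \eqref{eq:moment} by $cL\delta$. We verify this bound with $L=1/s$.

For $i\notin S^\star$ we have $z_i=x_i^\top w+e_i$ with $\|w\|\ge s$. The projection $g$ of $x_i$ onto the span of $u,v,w$ is a standard Gaussian in at most three dimensions. On the shell $\ell\le\|g\|<\ell+1$, its density is at most $\exp(-\ell^2/2)$, and $W_i\le6\ell+8$. Given $e_i$, the event $|z_i|\le\delta W_i$ confines $g$ to a slab of width at most $2\delta(6\ell+8)/s$ within this shell. That region has volume at most $c(\ell+1)^3\delta/s$. For $\lambda=1/100$, the left side of \eqref{eq:moment} is therefore at most
\[
\frac{c\delta}{s}\sum_{\ell\ge0}(\ell+1)^3\exp\big(\lambda(6\ell+8)^2-\ell^2/2\big)\le\frac{c_1\delta}{s}.
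\]
Hence \eqref{eq:kappa} and \eqref{eq:main} hold with $L=1/s$. Finally $D_t\le s+\rho_t$, so $1\wedge(\rho_t/s)\le2\rho_t/D_t$.
\end{proof}

\paragraph{Non-linear links}
Suppose the clean outputs are $\omega(x_i^\top\theta^\star)+e_i$ with $0<a\le\omega'\le b$. Following \cite{SS19a}, trim by $|y_i-\omega(x_i^\top\theta_t)|$ and take one gradient step,
\[
\theta_{t+1}=\theta_t+\frac\eta h\sum_{i\in S_t}\big(y_i-\omega(x_i^\top\theta_t)\big)g_ix_i,\qquad g_i=\omega'(x_i^\top\theta_t).
\]
Put $z_i=y_i-\omega(x_i^\top\theta^\star)$ and $p=\theta_t-\theta^\star$. By the mean value theorem the residual is $z_i-\mu_ix_i^\top p$ with $\mu_i\in[a,b]$. So \eqref{eq:two} holds with $bp$ in place of $p$, and both bounds on $\beta_t$ hold with $b\Delta_t$ in place of $\Delta_t$. Moreover,
\[
\theta_{t+1}-\theta^\star=\Big(I-\frac\eta h\sum_{i\in S_t}\mu_ig_ix_ix_i^\top\Big)p+\frac\eta h\sum_{i\in S_t}g_iz_ix_i .
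\]
If $0<\eta\le h/(b^2\psi^+(h))$, the matrix has norm at most $1-\eta a^2\psi^-(h)/h$. The last sum has norm at most $b(\beta_t+cn\sigma)$. Therefore
\[
\Delta_{t+1}\le\Big(1-\frac{\eta\,\psi^-(h)}{h}\,(a^2-b^2\kappa_t)\Big)\Delta_t+c\eta b\sigma ,
\]
where $\kappa_t$ is as in Theorem \ref{thm:main}, with $b\Delta_t$ in place of $\Delta_t$ in $\rho_t$.

\section{Proofs for the Examples}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(a) Fix $\sigma>0$. By the law of large numbers, $\theta_0\to\alpha^\star\theta^\star=\theta^\star-\sigma$. The kept samples are those in a strip of the $(x,y)$-plane, and strips form a VC class. By the uniform law of large numbers, $\frac1n\sum_{S_0}x_iz_i$ and $\frac1n\sum_{S_0}x_i^2$ converge to their population values at $\theta^\star-\sigma$, with trimming at the $\alpha$-quantile of the absolute residual. Call this quantile $\sqrt2\,\sigma q_\sigma$. The ratio of the two sums is $\theta_1-\theta^\star$.

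For a clean sample, $w=(e/\sigma+x)/\sqrt2$ and $w'=(e/\sigma-x)/\sqrt2$ are independent standard Gaussians. The residual is $\sqrt2\,\sigma w$, and
\[
xz=\sigma(w^2-w'^2)/2,\qquad x^2=(w-w')^2/2 .
\]
Define $q$ by $\Pr(|w|\le q)=\alpha/\alpha^\star$, so that $q_\sigma\le q$. Given $x$, a bad sample is kept with probability $O(\sigma)$, and if kept it has $|z|\le\sigma(\sqrt2q+|x|)$. Thus $q_\sigma\to q$ as $\sigma\to0$, and the bad samples contribute $O(\sigma^2)$ to the first limit and $O(\sigma)$ to the second. With $\nu=\E[w^2\mid|w|\le q]<1$, we get
\[
\lim_{\sigma\to0}\lim_{n\to\infty}\frac{\Delta_1}{\sigma}=\frac{1-\nu}{1+\nu}>0 .
\]

(b) All assertions below hold with probability tending to $1$. By the normal equations and Lemma \ref{lem:gauss}, $cn\Delta_1\ge\|\sum_{i\in B_0}r_ix_i\|$.

Let $i$ be the bad index with smallest $|r_i|$, and put $\theta_0=r_ix_i/\|x_i\|^2$. Then $|r_i|\le\log n/n$. Since $i$ is independent of the features, $\|x_i\|^2\ge d/2$, and for all $l\ne i$,
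\[
|x_l^\top\theta_0|\le2\sqrt{\log n}\;|r_i|/\|x_i\|<|r_i|/2 .
\]
Sample $i$ has residual zero. The absolute residuals of the clean samples lie in $(0,|r_i|/2)$, and those of the other bad samples exceed $|r_i|/2$. Thus $B_0=\{i\}$, and $cn\Delta_1\ge|r_i|\,\|x_i\|=\|x_i\|^2\Delta_0\ge d\Delta_0/2$.

For the fixed start, the residuals are independent centered Gaussians with variance at least $\Delta_0^2$. Each lies in $[-\alpha\Delta_0,\alpha\Delta_0]$ with probability at most $0.8\alpha$. So fewer than $h$ of them lie there, and all of those are kept. The expected number of bad samples with $|x_{i1}|\le\alpha/2$ and $\alpha\Delta_0/4\le|r_i|\le\alpha\Delta_0/2$ is of order $\log n$. By independence one exists, and it is kept. The set $B_0$ depends only on $r$ and on the first coordinates of the features. Given these, the other $d-1$ coordinates of $\sum_{i\in B_0}r_ix_i$ are independent centered Gaussians with variance $\sum_{i\in B_0}r_i^2\ge(\alpha\Delta_0/4)^2$. Hence $cn\Delta_1\ge\alpha\sqrt d\,\Delta_0/8$.
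\end{proof}

\end{document}
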